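\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\PP{\overline{\mathbb P}}
\def\cS{\mathcal S}
\def\cZ{\mathcal Z}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cV{\mathcal V}
\def\cW{\mathcal W}
\def\Ax{A_{\times}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Inertia in the positive real lemma]
{The positive real lemma and all inertias of its non-singular
solutions for arbitrary realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alpay and Lewkowicz showed that a realization $L$, minimal or not,
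whose Lyapunov inclusion has a non-singular Hermitian solution,
realizes a generalized positive function, and that the inertia of the
solution bounds the number of poles in each open half plane. We
determine exactly when such a solution exists and which inertias it can
have. It exists if and only if the inclusions for $L$ and for $L^*$
both have Hermitian, possibly singular, solutions. In that case the
possible numbers of negative eigenvalues fill an interval, whose end
points we compute from $L$. There is no assumption of controllability
or observability, and none on spectra or ranks. We also count the
connected components of the set of non-singular solutions, and treat
real solutions, for which a parity condition may appear.
\end{abstract}
\maketitle

\section{Introduction}

The Positive Real Lemma (PRL), or Kalman--Yakubovich--Popov Lemma,
converts positivity of a rational function into a matrix inequality for
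its state space realization. In the generalized form of the lemma the
unknown matrix is indefinite. This work is about its inertia.

We write $\C_-$ and $\C_+$ for the open left and right half planes, and
$\PP_k$ for the $k\times k$ positive semidefinite matrices. The numbers
of eigenvalues of a matrix $M$ in $\C_-$, $i\R$ and $\C_+$ are denoted
by $\nu(M)$, $\delta(M)$ and $\pi(M)$. The same symbols are used for
Hermitian forms. A $p\times p$-valued rational function $\Psi$ is
\emph{generalized positive}, $\Psi\in\mathcal{GP}$, if
$\Psi(s)+\Psi(s)^*\in\PP_p$ at every $s\in i\R$ which is not a pole. A
function with no pole at infinity can be written as
\begin{equation}\label{real}
\Psi(s)=C(sI-A)^{-1}B+D,\qquad
L=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\in\C^{(n+p)\times(n+p)}.
\end{equation}
The Lyapunov inclusion of the realization $L$ is
\begin{equation}\label{Lyap}
Q_X:=HL+L^*H\in\PP_{n+p},\qquad H=\diag\{X,I_p\}.
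\end{equation}
Let $\cS(L)$ be the convex set of its Hermitian solutions
$X\in\C^{n\times n}$, singular ones included. The matrix $L^*$ is a
realization too, so $\cS(L^*)$ is also defined. The following is known.

\begin{lemma}\label{known}
{\rm (I)} {\rm(\cite{AM}, \cite{DDGK})} If $L$ is minimal, then
$\Psi\in\mathcal{GP}$ if and only if $\cS(L)$ contains a non-singular
matrix.

{\rm (II)} {\rm(\cite[Proposition 4.2]{AL})} If $L$ is arbitrary and
$\cS(L)$ contains a non-singular $X$ with $\nu(X)=\nu$, then
$\Psi\in\mathcal{GP}$, and $\Psi$ has at most $\nu$ poles in $\C_-$ and
at most $n-\nu$ poles in $\C_+$.
\end{lemma}

Alpay and Lewkowicz used part (II) to arrange realizations in $n+1$
convex invertible cones \cite[Theorem 7.3]{AL}. The $\nu$-th cone
consists of all $L$ satisfying \eqref{Lyap} with
$X=\diag\{-I_\nu,I_{n-\nu}\}$. By Sylvester's law, a change of state
coordinates brings $L$ into this cone precisely when $\cS(L)$ contains
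a non-singular $X$ with $\nu(X)=\nu$.

A non-minimal realization of a $\mathcal{GP}$ function may fit none of
these cones, or one, or several, and the pair $\Psi$, $A$ does not
decide which; see Example \ref{ex}. Our aim is to find all the cones
which fit a given $L$.

\begin{theorem}\label{main}
Let $L$ in \eqref{real} be arbitrary.

{\rm (I)} The set $\cS(L)$ contains a non-singular matrix if and only
if $\cS(L)$ and $\cS(L^*)$ are both non-empty.

{\rm (II)} Assume that both sets are non-empty, and let $\nu$ be an
integer. There is a non-singular $X\in\cS(L)$ with $\nu(X)=\nu$ if and
only if
\[
\nu_L\le\nu\le n-\pi_L,
\]
where $\nu_L$ and $\pi_L$ are computed from $L$ by formula
\eqref{indices} below.
\end{theorem}

Thus the non-convex problem of solving \eqref{Lyap} with a prescribed
non-singular inertia is decided by two independent linear matrix
inequalities and two counts. The counts require only linear algebra,
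and no knowledge of a solution. Since both end points are attained, no
bound on $\nu$ can be sharper, for any realization.

The paper is arranged as follows. Section \ref{S2} reviews earlier
work. The indices $\nu_L$, $\pi_L$ are defined in Section \ref{S3}, and
necessity is proved in Section \ref{S4}. Section \ref{S5} shows how to
modify a given solution, and Section \ref{S6} how $L^*$ controls its
kernel. Sufficiency and some consequences are in Section \ref{S7}. We
end with open questions.

\section{A historical perspective}\label{S2}

For $B=0$ and $C=0$ one meets the semidefinite inertia problem for
$XA+A^*X\in\PP_n$, studied by Carlson and Schneider \cite{CS}. The pole
count in Lemma \ref{known} rests on a later theorem of Loewy \cite{Lo}.
For the Lyapunov equality the relevant invariant is the sign
characteristic \cite{GLR}; see also \cite{Rel} for the possible indices
of inner products making a linear relation selfadjoint. Ran and Temme
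\cite{RT} built maximal semidefinite subspaces for dissipative matrices
from halves of Jordan chains. Our Proposition \ref{count} is a version
of this classical count, and we claim no novelty for it or for the case
$B=0$, $C=0$. The new issue is that $B$, $C$ and $D$ fix some of the
signs which the classical count leaves free. We identify these, and
prove that all the others can be chosen at will.

Solvability of Riccati inequalities and of the PRL without
controllability was studied, under various hypotheses, by Scherer
\cite{Sch}, Ferrante and Pandolfi \cite{FP}, Ferrante \cite{Fe}, and
Pal and Belur \cite{PB}. For arbitrary realizations, Hughes \cite{Hu}
characterized the existence of a solution with $-X\in\PP_n$. Beattie,
Mehrmann and Xu \cite{BMX} characterized the existence of a negative
definite solution, that is, of a port-Hamiltonian form. This is the
case $\nu=n$ of our problem. For passive systems with a Pontryagin
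state space it is known that the index of the transfer function may be
smaller than that of the state space, see e.g.\ \cite{Li}. We know of
no earlier determination of all admissible indices for a given
realization.

Two of our tools are borrowed. Working with the common kernel of all
$Q_X$ is the idea of facial reduction \cite{BW}. The harmonic mean in
Lemma \ref{intertwine} comes from the theory of convex invertible cones
\cite{CL}.

\section{Neutral chains and the two indices of a realization}\label{S3}

Throughout Sections \ref{S3}--\ref{S6} we assume that
$\cS(L)\neq\emptyset$. Then $D+D^*\in\PP_p$, so $I+D$ is invertible.
Put
\[
\Ax:=A-B(I+D)^{-1}C,\qquad \cZ:=\bigcap_{X\in\cS(L)}\ker Q_X .
\]
When a point $\lambda$ is fixed, $N$ stands for $\Ax-\lambda I$.

For $z=(x,u)\in\C^n\times\C^p$ we abbreviate $\dot x:=Ax+Bu$ and
$y:=Cx+Du$, and similarly for $z'$, $z_j$, etc. With
$w(z,z'):=u^*y'+y^*u'$ we have
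\begin{equation}\label{form}
z^*Q_Xz'=x^*X\dot x'+\dot x^*Xx'+w(z,z').
\end{equation}
For each $x$ there is a unique $u$ with $y=-u$, namely
$u=-(I+D)^{-1}Cx$. For this $u$ one has $\dot x=\Ax x$ and
\begin{equation}\label{R}
x^*(X\Ax+\Ax^*X)x=z^*Q_Xz+2\|u\|^2 .
\end{equation}

A \emph{chain} of length $m$ at $\lambda\in i\R$ is a sequence
$z_1,\dots,z_m$ with
\[
\dot x_j-\lambda x_j=x_{j-1}\quad(1\le j\le m),\qquad x_0:=0 .
\]
Zero vectors are allowed. It is a \emph{Jordan chain} if $y_j=-u_j$ for
all $j$. Jordan chains thus correspond to sequences with
$Nx_j=x_{j-1}$. A chain is \emph{neutral} if
\[
\sigma_l:=\sum_{a=1}^{2l-1}(-1)^{a-l}\,w(z_a,z_{2l-a})=0
\qquad\text{for } 1\le l\le\lceil m/2\rceil .
\]

\begin{lemma}\label{neutral}
{\rm (i)} A chain is neutral if and only if $z_j\in\cZ$ for
$j\le\lceil m/2\rceil$.

{\rm (ii)} A Jordan chain is neutral, and satisfies $u_j=y_j=0$ and
$Cx_j=0$ for $j\le\lceil m/2\rceil$.
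\end{lemma}

\begin{proof}
Let $X\in\cS(L)$. As $\lambda+\bar\lambda=0$, for two chains at
$\lambda$ formula \eqref{form} reads
\begin{equation}\label{two}
z_a^*Q_Xz_b'=x_a^*Xx'_{b-1}+x_{a-1}^*Xx'_b+w(z_a,z_b').
\end{equation}
In an alternating sum the terms containing $X$ on the right cancel, so
\[
\sigma_l=\sum_{a=1}^{2l-1}(-1)^{a-l}z_a^*Q_Xz_{2l-a}.
\]
If $Q_Xz_j=0$ for $j<l$, this gives $\sigma_l=z_l^*Q_Xz_l\ge0$, with
equality exactly when $Q_Xz_l=0$. Induction proves (i). If in addition
the chain is a Jordan chain with $u_j=0$ for $j<l$, then
$\sigma_l=-2\|u_l\|^2$. Hence $\sigma_l=0$ and $u_l=0$, and induction
proves (ii).
\end{proof}

In particular the neutral chains of a given length at $\lambda$ form a
vector space. It can be computed by taking successive kernels of the
semidefinite forms $\sigma_1,\sigma_2,\dots$. Moreover, if $(z_j)$ is a
Jordan chain of length $m$ and $(z'_j)$ is any chain of length $m'$ at
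the same point, then \eqref{two} yields
\begin{equation}\label{shift}
x_a^*Xx'_{b-1}=-x_{a-1}^*Xx'_b
\qquad(X\in\cS(L),\ 1\le a\le\lceil m/2\rceil,\ 1\le b\le m').
\end{equation}

For $\lambda\in i\R$ let $\cE_{\lambda,m}:=\ker N\cap\ran N^{m-1}$.
These are the vectors $x_1$ of Jordan chains of length $m$. From now on
$\alpha=(\lambda,m)$ denotes a pair with $\lambda\in i\R$ and $m=2k+1$
\emph{odd}, and
\[
\cV_\alpha:=\cE_{\lambda,m}/\cE_{\lambda,m+1}.
\]
The dimension of $\cV_\alpha$ is the number of Jordan blocks of $\Ax$
of size $m$ at $\lambda$. Sums and products over $\alpha$ are therefore
finite.

Call $e\in\cE_{\lambda,m}$ \emph{pinned} if there is a neutral chain
$z_1,\dots,z_{m+1}$ at $\lambda$ with $z_1=(e,0)$. By Lemma
\ref{neutral} the pinned vectors form a subspace containing
$\cE_{\lambda,m+1}$. Let $\cF_\alpha$ be its image in $\cV_\alpha$. For
such a chain, and a Jordan chain $z'_1,\dots,z'_m$ at $\lambda$ with
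$x_1'=e'$, put
\begin{equation}\label{rho}
\rho_\alpha(e,e'):=\sum_{j=1}^m(-1)^{j+k}\,w(z_{m+2-j},z'_j).
\end{equation}

\begin{lemma}\label{hX}
Let $X\in\cS(L)$. For Jordan chains of length $m=2k+1$ at $\lambda$
with $x_1=e$ and $x_1'=e'$, the formula
\begin{equation}\label{h}
h_X^\alpha(e,e'):=x_{k+1}^*Xx'_{k+1}=(-1)^ke^*Xx'_m
\end{equation}
defines a Hermitian form on $\cV_\alpha$. If $e$ is pinned, then
$h^\alpha_X(e,e')=\rho_\alpha(e,e')$.
\end{lemma}

\begin{proof}
The second equality in \eqref{h} is \eqref{shift} applied $k$ times. So
the value depends on the first chain only through $e$ and, by symmetry,
on the second only through $e'$. If $e'\in\cE_{\lambda,m+1}$, take the
second chain of length $m+1$. Then \eqref{shift} with $a=1$, $b=m+1$
gives the value $0$. Thus $h_X^\alpha$ is a form on $\cV_\alpha$.

Now take the two chains of \eqref{rho}. For each $j$, one of the
indices $m+2-j$ and $j$ is at most $k+1$, so $z_{m+2-j}^*Q_Xz_j'=0$.
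Summing \eqref{two} with alternating signs gives
\[
0=-e^*Xx_m'+\sum_{j=1}^m(-1)^jw(z_{m+2-j},z_j'),
\]
which is the last claim.
\end{proof}

Hence $\rho_\alpha$, in whose definition no solution appears, is a well
defined pairing on $\cF_\alpha\times\cV_\alpha$. Its restriction
$\rho^\circ_\alpha$ to $\cF_\alpha\times\cF_\alpha$ is Hermitian. Let
$\beta$ be the sum of $\lfloor m/2\rfloor$ over the sizes $m$, odd or
even, of all Jordan blocks of $\Ax$ with eigenvalue on $i\R$. The
indices in Theorem \ref{main} are
\begin{equation}\label{indices}
\begin{aligned}
\nu_L&:=\nu(\Ax)+\beta+\sum_\alpha
\bigl(\nu(\rho^\circ_\alpha)+\delta(\rho^\circ_\alpha)\bigr),\\
\pi_L&:=\pi(\Ax)+\beta+\sum_\alpha
\bigl(\pi(\rho^\circ_\alpha)+\delta(\rho^\circ_\alpha)\bigr).
\end{aligned}
\end{equation}

\section{Bounds on inertia -- necessity}\label{S4}

\begin{proposition}\label{count}
If $X\in\cS(L)$ is non-singular, then every $h^\alpha_X$ is
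non-degenerate and
\[
\nu(X)=\nu(\Ax)+\beta+\sum_\alpha\nu(h_X^\alpha),\qquad
\pi(X)=\pi(\Ax)+\beta+\sum_\alpha\pi(h_X^\alpha).
\]
\end{proposition}

\begin{proof}
By \eqref{R}, $R:=X\Ax+\Ax^*X\in\PP_n$. Let $\mathcal X_\pm$ be the
spectral subspaces of $\Ax$ for $\C_\pm$. For $x\in\mathcal X_\pm$,
\[
\pm x^*Xx=\int_0^\infty(e^{\mp t\Ax}x)^*R\,(e^{\mp t\Ax}x)\,dt\ge0 .
\]

Fix a Jordan basis for the imaginary eigenvalues. Let $x_1,\dots,x_m$
be the vectors of one block, at $\lambda$, and let
$a\le\lceil m/2\rceil$. Lemma \ref{neutral} and \eqref{R} give
$Rx_a=0$, that is, $N^*Xx_a=-Xx_{a-1}$. So $(N^*)^aXx_a=0$, and $x_a$
is $X$-orthogonal to $\ran N^a$. This range contains all the other
spectral subspaces.

Let $x'_1,\dots,x'_{m'}$ be a block at the same $\lambda$, and
$b\le\lceil m'/2\rceil$. Since $x_b'\in\ran N^{m'-b}$, and by symmetry,
$x_a^*Xx'_b\ne0$ requires $a+b>\max(m,m')$. This forces $m=m'=2k+1$ and
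$a=b=k+1$.

Consider the span of $\mathcal X_-$ and of the first $\lceil m/2\rceil$
vectors of each block. On it, $X$ is the orthogonal sum of a
non-positive form on $\mathcal X_-$, a zero form of dimension $\beta$,
and the forms $h_X^\alpha$. A subspace on which the non-singular $X$ is
non-positive has dimension at most $\nu(X)$. Therefore
\[
\nu(\Ax)+\beta+\sum_\alpha
\bigl(\nu(h^\alpha_X)+\delta(h^\alpha_X)\bigr)\le\nu(X).
\]
Using $\mathcal X_+$, we get the same with $\pi$ in place of $\nu$.
Since $n=\nu(\Ax)+\pi(\Ax)+2\beta+\sum_\alpha\dim\cV_\alpha$, the two
inequalities add up to $n+\sum_\alpha\delta(h_X^\alpha)\le n$. So all
$\delta(h^\alpha_X)$ vanish and both are equalities.
\end{proof}

\begin{corollary}\label{nec}
If $X\in\cS(L)$ is non-singular, then $X^{-1}\in\cS(L^*)$ and
$\nu_L\le\nu(X)\le n-\pi_L$.
\end{corollary}

\begin{proof}
For the first claim multiply \eqref{Lyap} by $H^{-1}$ on both sides. By
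Lemma \ref{hX}, the non-degenerate form $h^\alpha_X$ is non-positive on
a subspace of dimension
$\nu(\rho^\circ_\alpha)+\delta(\rho^\circ_\alpha)$, so
$\nu(h^\alpha_X)$ is at least this number. Proposition \ref{count}
gives $\nu(X)\ge\nu_L$, and likewise $\pi(X)\ge\pi_L$.
\end{proof}

\section{Construction of solutions with prescribed forms}\label{S5}

Call $X\in\cS(L)$ \emph{interior} if $\ker Q_X=\cZ$. Interior solutions
exist: average finitely many solutions for which the kernels of $Q_X$
intersect in $\cZ$. For interior $X$ the form $q_X(z):=z^*Q_Xz$ is
positive definite on $\cW:=\C^{n+p}/\cZ$.

We identify a matrix $\Delta$ with the form $x^*\Delta x$, and put
$\partial\Delta(z):=x^*\Delta\dot x+\dot x^*\Delta x$. Thus
$q_{X+\Delta}=q_X+\partial\Delta$. Linear functionals of $x$ are also
regarded as functionals of $z=(x,u)$.

Given $\lambda\in\C$ and linear functionals $f_1,\dots,f_m$ on $\C^n$,
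set $f_0:=0$ and
\[
\xi_j(z):=f_j(\dot x-\lambda x)-f_{j-1}(x),\qquad 1\le j\le m .
\]
We call $f_1,\dots,f_m$ a \emph{dual chain} at $\lambda$ if
\begin{itemize}
\item[(a)] every $\xi_j$ vanishes on $\cZ$, and
\item[(b)] in case $\lambda\in i\R$, $\xi_j$ vanishes identically for
$j\le\lceil m/2\rceil$.
\end{itemize}
For $\lambda\in i\R$ one has
\[
\partial(\bar f_af_b)=\overline{(f_{a-1}+\xi_a)}\,f_b
+\bar f_a\,(f_{b-1}+\xi_b).
\]
For a dual chain at such $\lambda$, and $1\le t\le\lfloor m/2\rfloor$,
define
\[
\Delta_t:=2\re\sum_{a=1}^t(-1)^{t-a}\bar f_af_{2t+1-a}.
\]
Telescoping and (b) give
\begin{equation}\label{dDt}
\partial\Delta_t=2|f_t|^2
+2\re\sum_{a=1}^t(-1)^{t-a}\bar f_a\,\xi_{2t+1-a}.
\end{equation}

\begin{lemma}\label{vanish}
Let $f_1,\dots,f_m$ be a dual chain at $\lambda$. If
$\lambda\notin i\R$, every $f_t$ vanishes on $\cZ$. If
$\lambda\in i\R$, then $f_t$ vanishes on $\cZ$ for
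$t\le\lfloor m/2\rfloor$.
\end{lemma}

\begin{proof}
Suppose that $f_a$ vanishes on $\cZ$ for $a<t$. There is a Hermitian
$\Delta$ with
\[
\partial\Delta=2|f_t|^2+2\re(\bar f_t\,\eta)+r,
\]
where the functional $\eta$ and the Hermitian form $r$ are well defined
on $\cW$. For $\lambda\in i\R$ take $\Delta=\Delta_t$ and use
\eqref{dDt}. Otherwise take $\Delta=|f_t|^2/\re\lambda$, for which
$\eta=(f_{t-1}+\xi_t)/\re\lambda$ and $r=0$.

Let $X$ be interior, and choose $c>0$ with $|\eta|^2-r\le c\,q_X$. Then
\[
\partial\Delta\ge|f_t|^2-|\eta|^2+r\ge|f_t|^2-c\,q_X,
\]
so $q_{X+\Delta/c}\ge|f_t|^2/c$. Thus $X+\Delta/c\in\cS(L)$. The form
$q_{X+\Delta/c}$ therefore vanishes on $\cZ$, and so does $f_t$.
\end{proof}

The next lemma is the main step. The parameter $\tau$ in it need not be
small.

\begin{lemma}\label{move}
Let $\alpha=(\lambda,m)$ with $m=2k+1$, and let $f_1,\dots,f_m$ be a
dual chain at $\lambda$. For every interior $X$ and every $\tau\in\R$
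there is an interior $X'$ with
\[
h^\alpha_{X'}(e,e)=h^\alpha_X(e,e)+\tau|f_m(e)|^2
\qquad(e\in\cE_{\lambda,m}),
\]
and $h^{\alpha'}_{X'}=h^{\alpha'}_X$ for all $\alpha'\neq\alpha$.
\end{lemma}

\begin{proof}
The form $\Delta_0:=\sum_{a=1}^m(-1)^{k+1-a}\bar f_af_{m+1-a}$ is
Hermitian. Telescoping and (b) give
\[
\partial\Delta_0=2\re\sum_{a=1}^k(-1)^{k+1-a}\bar f_a\,\xi_{m+1-a}.
\]
By Lemma \ref{vanish}, $f_1,\dots,f_k$ are well defined on $\cW$. Hence
so are $\partial\Delta_0,\dots,\partial\Delta_k$. Let
$\cW_t\subset\cW$ be the common kernel of $f_1,\dots,f_t$, with
$\cW_0=\cW$. Then $\partial\Delta_0=0$ on $\cW_k$. For $1\le t\le k$ we
have $\xi_{t+1}\equiv0$, so by \eqref{dDt}
\[
\partial\Delta_t=2|f_t|^2\quad\text{on }\cW_{t-1}.
\]

The form $q_X+\tau\,\partial\Delta_0$ is positive definite on $\cW_k$.
If a form $q$ is positive definite on $\cW_t=\cW_{t-1}\cap\ker f_t$,
then by a Schur complement $q+c_t\partial\Delta_t$ is positive definite
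on $\cW_{t-1}$ for large $c_t$. Choosing $c_k,\dots,c_1$ in this order,
we obtain an interior solution
\[
X':=X+\tau\Delta_0+\sum_{t=1}^kc_t\Delta_t .
\]
Since $f_1,\dots,f_k$ vanish on $\cZ$,
\[
x^*X'x=x^*Xx+\tau|f_{k+1}(x)|^2\qquad\text{for }(x,u)\in\cZ .
\]

It remains to evaluate $f_{k+1}(x_{l+1})$ for a Jordan chain
$z_1,\dots,z_{2l+1}$ at $\lambda'\in i\R$. Recall that
$z_1,\dots,z_{l+1}\in\cZ$. By (b), $f_j\circ N=f_{j-1}$ for $j\le k+1$,
so $f_{k+1}$ vanishes on $\ran N^{k+1}$. This range contains $x_{l+1}$
if $\lambda'\ne\lambda$ or $l>k$.

Let $\lambda'=\lambda$ and $l\le k$. By (a),
$f_{j-1}(x_a)=f_j(x_{a-1})$ for $a\le l+1$ and $j\le m$. Hence
$f_{k+1}(x_{l+1})=f_{k+l+1}(x_1)$. For $l=k$ this is $f_m(x_1)$. For
$l<k$ one more step gives $f_{k+l+2}(x_0)=0$.
\end{proof}

An \emph{extension} of $\rho_\alpha$ is a Hermitian form on
$\cV_\alpha$ which agrees with $\rho_\alpha$ on
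$\cF_\alpha\times\cV_\alpha$. By Lemma \ref{hX}, each $h^\alpha_X$ is an
extension. There is no other constraint.

\begin{proposition}\label{free}
For each $\alpha$ let $h^\alpha$ be an extension of $\rho_\alpha$. Then
there is an interior $X$ with $h_X^\alpha=h^\alpha$ for all $\alpha$.
\end{proposition}

\begin{proof}
Start from any interior $X$. The form $h^\alpha-h^\alpha_X$ has
$\cF_\alpha$ in its kernel. It is therefore a real linear combination
of forms $|\varphi|^2$, where $\varphi$ is a functional on
$\cE_{\lambda,m}$ vanishing on the pinned vectors. By repeated use of
Lemma \ref{move}, it suffices to find, for each such $\varphi$, a dual
chain at $\lambda$ with $f_m=\varphi$ on $\cE_{\lambda,m}$.

Let $\mathcal T\subset(\C^n)^m$ be the space of all $(v_1,\dots,v_m)$
of the form
\[
v_j=\dot x_j-\lambda x_j-x_{j+1},\qquad x_{m+1}:=0,
\]
where $z_1,\dots,z_{k+1}$ are arbitrary and $z_{k+2},\dots,z_m\in\cZ$.
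Since $\sum_jf_j(v_j)=\sum_j\xi_j(z_j)$, the dual chains are exactly
the functionals $(f_1,\dots,f_m)$ annihilating $\mathcal T$. So the
required dual chain exists, provided that $\varphi(e)=0$ whenever
$e\in\cE_{\lambda,m}$ and $(0,\dots,0,e)\in\mathcal T$.

For such $e$, the sequence
\[
(e,0),\ z_m,\ z_{m-1},\ \dots,\ z_1
\]
is a chain of length $2k+2$ whose first $k+1$ members lie in $\cZ$. By
Lemma \ref{neutral} it is neutral. So $e$ is pinned and $\varphi(e)=0$.
\end{proof}

\section{The adjoint realization and singular solutions}\label{S6}

\begin{lemma}\label{intertwine}
Let $X\in\cS(L)$, $Y\in\cS(L^*)$ and $T:=I-YX$. Then
\[
ATx=T\dot x\quad\text{and}\quad CTx=0
\qquad\text{for all } z=(x,u)\in\cZ .
\]
\end{lemma}

\begin{proof}
Put $H=\diag\{X,I_p\}$, $G=\diag\{Y,I_p\}$ and $P_t=(1-t)I+tGH$. For
small $t\ge0$ the matrix $H_t:=HP_t^{-1}$ has the form
$\diag\{X_t,I_p\}$. It is Hermitian, since $P_t^*H_tP_t=(1-t)H+tHGH$.
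Moreover
\[
P_t^*(H_tL+L^*H_t)P_t=(1-t)(HL+L^*H)+tH(LG+GL^*)H\in\PP_{n+p}.
\]
So $X_t\in\cS(L)$, and $\re z^*H_tLz=0$ for $z\in\cZ$. The derivative
of $H_t$ at $t=0$ is $H-HGH$, whence $\re z^*HGHLz=0$. As
$L^*Hz=-HLz$, this says that
\[
(Hz)^*(GL^*+LG)(Hz)=0 .
\]
The middle matrix is semidefinite, so $LGHz=-GL^*Hz=GHLz$. Thus
$L(I-GH)z=(I-GH)Lz$. Since $I-GH=\diag\{T,0\}$, this is the claim.
\end{proof}

\begin{proposition}\label{kernel}
Assume that $\cS(L^*)\ne\emptyset$, and let $X\in\cS(L)$ be interior.
If $\ker h_X^\alpha\subset\cF_\alpha$ for every $\alpha$, then $X$ is
non-singular.
\end{proposition}

\begin{proof}
Fix $Y\in\cS(L^*)$ and put $T=I-YX$. If $Xx=0$, then $q_X(x,0)=0$, so
$0=Q_X(x,0)=(XAx,Cx)$. Hence $\ker X$ is $\Ax$-invariant. Suppose that
it is non-zero. Then it contains an eigenvector $e$ of $\Ax$, with
eigenvalue $\lambda\in\C$. We have $Te=e$ and, $X$ being interior,
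$(e,0)\in\cZ$.

Let $m$ be the largest integer with $e\in\ran N^{m-1}$. Choose $g$ with
$g^*N^m=0$ and $g^*e=1$, and put
\[
g_j:=(N^*)^{m-j}g,\qquad f_j(x):=g_j^*Tx\qquad(1\le j\le m).
\]
Then $f_m(e)=1$ and $\xi_j(z)=g_j^*(T\dot x-\Ax Tx)$.

We claim that $f_1,\dots,f_m$ is a dual chain. Condition (a) follows
from Lemma \ref{intertwine}. For (b) let $\lambda\in i\R$ and
$j\le\lceil m/2\rceil$. The vectors $g_1,\dots,g_m$ give a Jordan chain
at $\bar\lambda$ of the realization $L^*$, for which $\Ax$ is replaced
by $\Ax^*$. By Lemma \ref{neutral}, $B^*g_j=0$ and $(g_j,0)$ lies in
the space $\cZ$ of $L^*$. Apply Lemma \ref{intertwine} to $L^*$, with
$X$ and $Y$ interchanged. Since $I-XY=T^*$, it gives
\[
g_j^*TA=g_j^*AT=g_j^*\Ax T,\qquad g_j^*TB=0 .
\]
So $\xi_j\equiv0$, and the claim holds. We now rule out each
possibility for $\lambda$ and $m$.

If $\lambda\notin i\R$, then $f_m(e)=1$ contradicts Lemma \ref{vanish}.

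Let $\lambda\in i\R$ and $m=2k$. Take a Jordan chain $z_1,\dots,z_m$
with $x_1=e$. By \eqref{shift}, $x_k^*Xx_{k+1}=\pm e^*Xx_m=0$. So
\eqref{two} gives $q_X(z_{k+1})=-2\|u_{k+1}\|^2\le0$, and therefore
$z_{k+1}\in\ker Q_X=\cZ$. Also $z_1,\dots,z_k\in\cZ$, so by (a)
\[
f_k(x_{k+1})=f_{k+1}(x_k)=\dots=f_m(e)=1 .
\]
This again contradicts Lemma \ref{vanish}.

Finally let $\lambda\in i\R$, $m$ odd and $\alpha=(\lambda,m)$. As
$Xe=0$, the class of $e$ lies in $\ker h^\alpha_X$ by \eqref{h}. By
hypothesis $e$ is pinned, so by Lemma \ref{hX} the value
$h^\alpha_{X'}(e,e)$ is the same for all $X'\in\cS(L)$. Since
$f_m(e)=1$, this contradicts Lemma \ref{move}.
\end{proof}

\section{All inertias of a realization -- sufficiency}\label{S7}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity in both parts is Corollary \ref{nec}. Assume now that
$\cS(L)$ and $\cS(L^*)$ are non-empty.

(I) For each $\alpha$ choose an extension $h^\alpha$ of $\rho_\alpha$
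of maximal rank. Then $\ker h^\alpha\subset\cF_\alpha$. Indeed, suppose
that $v\in\ker h^\alpha\smallsetminus\cF_\alpha$, and take a functional
$\varphi$ vanishing on $\cF_\alpha$ with $\varphi(v)=1$. The extension
$h^\alpha+|\varphi|^2$ has the smaller kernel
$\ker h^\alpha\cap\ker\varphi$, a contradiction. Proposition \ref{free}
provides an interior $X$ with $h^\alpha_X=h^\alpha$ for all $\alpha$.
By Proposition \ref{kernel} it is non-singular.

(II) Fix $\alpha$. By part (I) and Proposition \ref{count},
$\rho_\alpha$ has a non-degenerate extension. So the functionals
$\rho_\alpha(e,\cdot)$, for $e$ in a basis of $\cF_\alpha$, are
linearly independent. Write $\cF_\alpha=\cF'\oplus\cF''$ with
$\cF''=\ker\rho^\circ_\alpha$. By this independence there is a subspace
$\mathcal G\subset\cV_\alpha$ of dimension $\delta(\rho_\alpha^\circ)$
which $\rho_\alpha$ pairs trivially with $\cF'$ and non-degenerately
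with $\cF''$. In particular $\mathcal G\cap\cF_\alpha=0$. Write
$\cV_\alpha=\cF'\oplus\cF''\oplus\mathcal G\oplus\mathcal G'$, where
\[
\dim\mathcal G'=\mu_\alpha:=
\dim\cV_\alpha-\dim\cF_\alpha-\delta(\rho^\circ_\alpha).
\]
In a suitable basis the extensions are the Hermitian matrices
\[
\begin{pmatrix}
K&0&0&K_1\\ 0&0&I&K_2\\ 0&I&*&*\\ K_1^*&K_2^*&*&*
\end{pmatrix}.
\]
Here $K$, $K_1$, $K_2$ are fixed, $K$ is the non-degenerate part of
$\rho^\circ_\alpha$, and the starred blocks are free.

The leading $3\times3$ block is always non-singular, with
$\nu(\rho^\circ_\alpha)+\delta(\rho^\circ_\alpha)$ negative
eigenvalues. Its Schur complement $\Sigma_\alpha$ is an arbitrary
Hermitian $\mu_\alpha\times\mu_\alpha$ matrix, and can replace the last
diagonal block as a parameter. By Propositions \ref{free} and
\ref{kernel}, every choice of non-singular $\Sigma_\alpha$ is attained
by a non-singular interior $X$. By Proposition \ref{count},
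\begin{equation}\label{sum}
\nu(X)=\nu_L+\sum_\alpha\nu(\Sigma_\alpha).
\end{equation}
Since $\sum_\alpha\mu_\alpha=n-\nu_L-\pi_L$, every integer from $\nu_L$
to $n-\pi_L$ occurs.
\end{proof}

The proof also describes the topology of the solution set, and covers
real data.

\begin{corollary}\label{more}
Assume that $\cS(L)$ and $\cS(L^*)$ are non-empty.

{\rm (i)} The set of non-singular matrices in $\cS(L)$ has exactly
$\prod_\alpha(\mu_\alpha+1)$ connected components.

{\rm (ii)} Let $L$ be real, and let $\mu_0$ be the sum of the
$\mu_\alpha$ with $\lambda=0$. There is a real non-singular
$X\in\cS(L)$ with $\nu(X)=\nu$ if and only if $\nu_L\le\nu\le n-\pi_L$
and, in case $\mu_0=0$, the number $\nu-\nu_L$ is even.
\end{corollary}

\begin{proof}
(i) By the parameterization above, the families of non-degenerate
extensions form $\prod_\alpha(\mu_\alpha+1)$ open connected sets,
labelled by the numbers $\nu(\Sigma_\alpha)$. The interior solutions
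form an open convex subset of the affine space
$\{X=X^*:Q_X\cZ=0\}$, and are dense in $\cS(L)$. By Proposition
\ref{free}, the affine map $X\mapsto(h^\alpha_X)_\alpha$ takes them
onto the affine space of all families of extensions. This map is open
and has convex fibres. So the interior solutions with a given label
form a non-empty connected set, and they are non-singular by
Proposition \ref{kernel}. By Proposition \ref{count}, every
non-singular solution has a label. The label is locally constant, so
each non-singular solution is a limit of interior ones with the same
label. Hence the components correspond to the labels.

(ii) Complex conjugation preserves $\cS(L)$ and $\cZ$, and carries
$h_X^{(\lambda,m)}$ to $h_{\bar X}^{(\bar\lambda,m)}$. For real $X$ the
points $\lambda$ and $\bar\lambda$ thus contribute equally to
\eqref{sum}. So $\nu(X)-\nu_L=a+2b$ with integers
\[
0\le a\le\mu_0,\qquad 0\le 2b\le n-\nu_L-\pi_L-\mu_0 .
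\]
The numbers $a+2b$ are exactly those allowed in the statement.
Conversely, each pair $a,b$ comes from a family of non-degenerate
extensions which is invariant under conjugation: use conjugate
extensions at $\lambda$ and $\bar\lambda$, and real bases and real
blocks at $\lambda=0$. If an interior $X$ attains this family, so does
the real interior solution $(X+\bar X)/2$. It is non-singular by
Proposition \ref{kernel}.
\end{proof}

The forms $\rho_\alpha$ matter only for blocks of size at least three.

\begin{corollary}
Assume that $\cS(L)$ and $\cS(L^*)$ are non-empty.

{\rm (i)} If $\Ax$ has no Jordan block of odd size $m\ge3$ on $i\R$,
then $\nu_L=\nu(\Ax)+\beta$ and $\pi_L=\pi(\Ax)+\beta$.

{\rm (ii)} A negative definite solution exists if and only if $\Ax$ has
no eigenvalue in $\C_+$ and its imaginary eigenvalues are semisimple.
\end{corollary}

\begin{proof}
For $\lambda\in i\R$, Lemma \ref{neutral} applied to $L^*$ shows that
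$B^*$ vanishes on $\ker N^*$, that is, $\ran B\subset\ran N$. A pinned
$e\in\cE_{\lambda,1}$ has the form $(A-\lambda I)x+Bu$, so it lies in
$\ran N$ and hence in $\cE_{\lambda,2}$. Thus $\cF_{(\lambda,1)}=0$,
which gives (i). It follows that $\pi_L=0$ if and only if
$\pi(\Ax)=\beta=0$, which gives (ii).
\end{proof}

\begin{example}\label{ex}
Let $n=3$, $p=1$, $\gamma=\pm1$, $d\ge0$ and
\[
L=\left(\begin{array}{ccc|c}
0&1&0&1\\ 0&0&1&0\\ 0&0&0&0\\ \hline 0&0&\gamma&d
\end{array}\right),\qquad
X=\gamma\begin{pmatrix}0&0&-1\\ 0&1&0\\ -1&0&0\end{pmatrix}.
\]
Here $Q_X=\diag\{0,0,0,2d\}$, so Theorem \ref{main}(II) applies. Since
$\Psi\equiv d$, Lemma \ref{known} excludes none of the values
$\nu=0,1,2,3$. Both $A$ and $\Ax$ have a single nilpotent Jordan block,
with the coordinate vector $e_1$ as eigenvector, and $\beta=1$.

Every chain of length four at $0$ with $z_1=(e_1,0)$ has $u_2=1$ and
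$y_2=d$, so $\sigma_1=0$ and $\sigma_2=2d$. One such chain is
$(e_1,0),(0,1),0,0$. Hence $e_1$ is pinned exactly when $d=0$, and then
\eqref{rho} gives $\rho(e_1,e_1)=\gamma$. The set of values of $\nu$
over all non-singular solutions is therefore
\[
\{1\}\ \text{ if } d=0,\ \gamma=1;\qquad
\{2\}\ \text{ if } d=0,\ \gamma=-1;\qquad
\{1,2\}\ \text{ if } d>0 .
\]
The first two cases share $\Psi$, $A$ and the Jordan form of $\Ax$, yet
their sets are disjoint.

If instead $\gamma=d=0$, then $0\in\cS(L)$, but every solution
satisfies $Xe_1=0$. So the condition on $L^*$ in Theorem \ref{main}
cannot be dropped.
\end{example}

\section{Concluding remarks}

\noindent 1. \emph{Static output feedback.} Let $D=0$ and replace $A$
by $A+BKC$, as in \cite[Section 8]{AL}. The inclusion becomes
$XB=-C^*$ together with $XA+A^*X-C^*(K+K^*)C\in\PP_n$, and similarly
for the adjoint. By Theorem \ref{main}(I), some gain $K$ yields a
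closed loop with a non-singular solution if and only if there are
Hermitian $X$, $Y$ and a real $t$ with
\[
\begin{aligned}
XB&=-C^*,&\qquad XA+A^*X+tC^*C&\in\PP_n,\\
YC^*&=-B,& AY+YA^*+tBB^*&\in\PP_n .
\end{aligned}
\]
One may then take $K=-\frac t2I_p$. No relation such as $Y=X^{-1}$ has
to be imposed.

\smallskip
\noindent 2. \emph{Singular solutions.} We have classified the inertias
of non-singular solutions only, and have left the non-emptiness of
$\cS(L)$ and $\cS(L^*)$ as convex feasibility problems. It would be
interesting to list the inertias of singular solutions, and in
particular to find the least rank in $\cS(L)$.

\smallskip
\noindent 3. \emph{Families of realizations.} One may ask which cones
contain, in common coordinates, several given realizations. Our
construction uses the chains of a single $L$ and does not answer this.

\end{document}
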